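\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bS}{\boldsymbol S}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bN}{\boldsymbol N}
\newcommand{\bE}{\boldsymbol E}
\newcommand{\by}{\boldsymbol y}
\newcommand{\calS}{\mathcal S}
\newcommand{\calM}{\mathcal M}
\newcommand{\calF}{\mathcal F}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Alt}{\mathrm{Alt}}

\title{Signal Estimation in Gaussian Noise under Transitive Symmetry:
Limits and Examples of Phase Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much symmetry a signal can have if its minimum mean square error
(MMSE) in Gaussian noise is to jump as a function of the signal--to--noise
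ratio. The signal is either sparse with Gaussian amplitudes or drawn from a
fixed finite constellation, and its prior is invariant under a transitive group
$G_n$ of permutations of the $n$ coordinates. We prove that a jump is possible,
along a subsequence, if and only if the subgroup generated by the elements that
move at most $r$ coordinates has exponentially many orbits on label patterns,
with an exponent bounded away from zero as $r$ grows. We also find the order of
the narrowest transition that is compatible with $|G_n|\ge e^{\lambda_n n}$,
for $n$ a power of two. It is $n^{-1/2}$ for bounded $\lambda_n$, and
$\sqrt{\lambda_n/\ln n}$ when $\lambda_n\to\infty$ and $\lambda_n=o(\ln n)$.
When $\lambda_n$ is of order $\ln n$, no jump is possible. The lower bounds
rest on a de Finetti--type theorem whose only hypotheses on the group are
transitivity and size. The matching examples are random codebooks of orbits.
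\end{abstract}

\section{Introduction}

The MMSE of a long signal in Gaussian noise can fall abruptly at a critical
signal--to--noise ratio (SNR). Merhav, Guo and Shamai \cite{MGS} studied such
first--order phase transitions by combining the I--MMSE relation \cite{GSV}
with methods of statistical mechanics. Three of their examples are random code
ensembles. The last one is a sparse signal, for which they postulate a
symmetry: supports of equal size are equally likely. They describe this model
as having a first--order transition in the temperature, that is, in the noise
variance, and attribute it to the dependence within the support
\cite[Sect.~5.5]{MGS}.

Our subject is how far a symmetry postulate of this kind can be taken. The two
extremes are understood. With no symmetry imposed, good codes give a jump
\cite{MGS,RP}, and a transition in dimension $n$ occupies an SNR window of
order at least $n^{-1/2}$ \cite{Dytso}. Under full permutation symmetry,
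compound decision theory teaches that scalar estimators are asymptotically
optimal \cite{HR,GR}. In fact, the sparse model of \cite{MGS} has no jump in the
SNR (Subsection~\ref{s:exch}), although its MMSE can jump in the parameters of
the prior. To our knowledge, the groups between these extremes have not been
classified.

We carry out this classification for transitive groups, that is, whenever all
coordinates play the same role. The signal is the sparse signal of \cite{MGS},
or takes values in a fixed finite constellation. Theorem~\ref{t:crit} says
exactly which sequences of groups allow a jump. The criterion involves only the
symmetries that move few coordinates. Theorem~\ref{t:def} shows that a group of
order $e^{\lambda n}$, with $\lambda$ large, forces the MMSE to be close to that
of a mixture of signals of dimension at most $2\ln n/\lambda$.
Theorem~\ref{t:width} deduces the optimal trade--off between the order of the
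group and the width of the transition. This trade--off has a gap. Groups of
exponential order allow the width $n^{-1/2}$, whereas every superexponential
order forces a width larger than $(\ln n)^{-1/2}$.

Symmetry is better known as a cause of sharp thresholds, for monotone events
\cite{FK,BK} and for linear codes \cite{Kud}. Here the prior is arbitrary, and
symmetry is an obstruction. On the algebraic side, the closest results are
those of Babai and Pyber \cite{BP}, who showed that a group with few orbits on
subsets has a large alternating composition factor, and of Kempe, Pyber and
Shalev \cite{KPS}, who showed that a group of superexponential order has an
element of small support. The decomposition of a group into levels, and the
splitting of its large alternating sections, are ideas from this literature
(see also \cite{BLS}); we prove the version that we need. Our use of types
parallels finite de Finetti theorems \cite{DF}, and weighing a small entropy
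cost against fluctuations of order $\sqrt m$ is in the spirit of Imry and Ma
\cite{IM}.

Section~\ref{s:not} sets up the problem, and Section~\ref{s:grp} provides the
background on permutation groups. Section~\ref{s:th} states the results and
proves their negative parts. Section~\ref{s:ex} contains the examples, which
prove the positive parts. Two longer arguments are deferred to the appendices.

\section{Notation Conventions, Formalization and Preliminaries}
\label{s:not}

\subsection{Notation Conventions}

Vectors are in boldface, $[n]=\{1,\dots,n\}$, and $\bS_A$ is the restriction of
$\bS$ to $A\subseteq[n]$. Information is measured in nats. The letters $c$ and
$C$ stand for positive constants that may change from line to line. They may
depend on the signal model and on the SNR range, but not on $n$, the group or
the prior, unless we say otherwise.

Fix an alphabet $\calS$ of finite size $q\ge2$. For $K\le\Sym(n)$, let
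\[
\rho(K)=\frac1n\ln\big(\text{number of orbits of $K$ on $\calS^n$}\big).
\]
If $K'\le K$, then a $K'$--orbit fills at least a fraction $1/[K:K']$ of the
$K$--orbit that contains it. Hence
\begin{equation}\label{e:index}
\rho(K)\le\rho(K')\le\rho(K)+\frac1n\ln[K:K'].
\end{equation}
We write $G^{[r]}$ for the subgroup generated by the elements of $G$ that move
at most $r$ points. The wreath product $L\wr\Sym(d)$, for $L\le\Sym(m)$, acts on
an $m\times d$ array by permuting the columns and applying an element of $L$
within each column.

\subsection{Formalization and Preliminaries}

A \emph{prior} is the law of a label vector $\bS\in\calS^n$. We fix one of the
following signal models.
\begin{itemize}
\item \emph{Sparse signal} \cite{MGS}: $\calS=\{0,1\}$ and $X_i=S_iU_i$, where
the $U_i$ are i.i.d.\ $\mathcal N(0,\sigma^2)$, $\sigma>0$, independent of $\bS$.
\item \emph{Finite constellation}: $\calS\subset\mathbb R$ and $X_i=S_i$.
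\end{itemize}
We observe $\bY=\bX+\bN$, where $\bN$ is independent white Gaussian noise of
variance $1/\beta$. Put
\[
f_n(\beta)=\frac2nI(\bX;\bY),\qquad
M_n(\beta)=\frac1n\bE\|\bX-\bE(\bX|\bY)\|^2 .
\]
The function $M_n$ is non--increasing and uniformly bounded, and $f_n'=M_n$
\cite{GSV}.

A sequence of priors has a \emph{first--order transition} if some subsequence of
$M_n$ converges pointwise on $(0,\infty)$ to a discontinuous function. It has a
\emph{transition of width} $w_n$ if
$\liminf_n[M_n(\beta_n)-M_n(\beta_n+w_n)]>0$ for some $\beta_n$ in a compact
subset of $(0,\infty)$. By Helly's selection theorem, a transition of width
$w_n\to0$ is a first--order transition.

We use four facts, also in their conditional forms.

\medskip\noindent(P1) If $Z$ is a finite random variable and $(Z,\bS)$ is
independent of the amplitudes and the noise, then
$0\le I(\bX;\bY)-I(\bX;\bY|Z)=I(Z;\bY)\le H(Z)$.

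\medskip\noindent(P2) If $A$ runs over a partition of the coordinates, then
\[
0\le\sum_AI(\bX_A;\bY_A)-I(\bX;\bY)\le\sum_AH(\bS_A)-H(\bS).
\]
The middle expression is the divergence of the law of $\bY$ from the product of
the laws of the $\bY_A$, so this is data processing. The right side is called
the \emph{total correlation} of the parts $\bS_A$.

\medskip\noindent(P3) If $f$ and $g$ are concave and differentiable and
$|f-g|\le\epsilon$, then comparing difference quotients gives, for $0<h<\beta$,
\[
g'(\beta+h)-2\epsilon/h\le f'(\beta)\le g'(\beta-h)+2\epsilon/h .
\]

\medskip\noindent(P4) In dimension $m$, the curve $M_m$ is
$5\sqrt m/\beta_1^2$--Lipschitz on $[\beta_1,\infty)$. A bound of this order is
due to \cite{Dytso}; here is a short proof. Let $e$ be the normalized squared
error of the estimator that is optimal at SNR $\beta+w$, where $w<\beta$. At that
SNR the error vector is $\bE(\bN|\bY)-\bN$, so $\bE_{\beta+w}e^2\le48/\beta^2$.
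The Cauchy--Schwarz inequality, applied to the likelihood ratio of the two noise
laws, gives
\[
M_m(\beta)-M_m(\beta+w)\le\bE_\beta e-\bE_{\beta+w}e
\le\frac{\sqrt{48}}{\beta}\Big[(1-w^2/\beta^2)^{-m/2}-1\Big]^{1/2}.
\]
As $w\to0$, this is asymptotic to $\sqrt{24m}\,w/\beta^2$. Subdividing an
interval proves the claim.

\medskip
Let $\calM_m$ be the closure, under locally uniform convergence on
$(0,\infty)$, of the convex hull of the curves $M_m$ of all priors on
$\calS^m$. Its members obey the Lipschitz bound of (P4).

\section{Group--Theoretic Background}
\label{s:grp}

We quote two published results.

\medskip\noindent(G1) A primitive group of degree $d$ that does not contain
$\Alt(d)$ has order at most $4^d$ \cite{PS}, and less than $50d^{\sqrt d}$
\cite{Mar}.

\medskip\noindent(G2) Consider a subgroup of a finite direct power of a
non--abelian finite simple group that projects onto every factor. It is a direct
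product of full diagonal subgroups, one for each class of a partition of the
factors \cite{Scott}. In a full diagonal subgroup, the coordinates are the images
of one arbitrary element under fixed automorphisms.

\medskip
Let $G\le\Sym(n)$ be transitive. Fix a maximal chain of $G$--invariant
partitions of $[n]$, with block sizes $1=b_0<b_1<\dots<b_J=n$. A block of
\emph{level} $j$ consists of $d_j=b_j/b_{j-1}\ge2$ blocks of level $j-1$, its
children. By maximality, its stabilizer induces a primitive group $P_j$ on the
children. Let $K_j$ be the normal subgroup that maps every block of level $j$ to
itself, and put
\[
\ell_j=\frac1n\ln[K_j:K_{j-1}],\qquad\text{so that}\qquad
\sum_j\ell_j=\frac1n\ln|G| .
\]

Call level $j$ \emph{alternating} if $d=d_j\ge7$, $P_j\ge\Alt(d)$ and
$K_j\ne K_{j-1}$. In that case $\bar K=K_j/K_{j-1}$ induces on the children of
each block a non--trivial normal subgroup of $P_j$, which contains $\Alt(d)$.
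Thus (G2) applies to the commutator subgroup $\bar K'$ and divides the blocks
into classes. Automorphisms of $\Alt(d)$ come from $\Sym(d)$, so we can number
the children so that $\bar K'$ acts identically on all blocks of a class. Then so
does $\bar K$, because it normalizes $\bar K'$ and $\Alt(d)$ has trivial
centralizer.

The union of the blocks of a class is an \emph{array}. The union of its children
that carry a given number is a \emph{column}. Two children lie in one column
exactly when they have the same stabilizer in $\bar K'$, and two blocks lie in
one array exactly when $\bar K'$ has the same kernel on them. Therefore $G$
permutes the columns and the arrays. All columns have a common size
$m=m_j\ge b_{j-1}$, and
\begin{equation}\label{e:ell}
\ell_j\le\frac{\ln d!}{md}\le\frac{\ln d}{m}.
\end{equation}

A level is \emph{wide} if it is alternating and $d\ge20m^2$. All other levels are
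\emph{narrow}. A level that is not alternating has $\ell_j\le(\ln4)/b_{j-1}$ by
(G1). Together with \eqref{e:ell}, this shows that every narrow level has
$\ell_j\le\ln(20b_{j-1}^2)/b_{j-1}$. Since block sizes at least double,
\begin{equation}\label{e:tail}
\sum_{j>i,\ j\text{ narrow}}\ell_j\le\frac{9+4\ln b_i}{b_i}.
\end{equation}
If $j<j'$ are wide, then $m_{j'}\ge b_j\ge d_j\ge20m_j^2$. At a wide level, an
element outside $K_{j-1}$ moves two blocks of level $j$ or two columns, so
\begin{equation}\label{e:local}
G^{[r]}\le K_{j-1}\qquad\text{for }r<2m_j .
\end{equation}

The next two lemmas are proved in Appendix~A. The first says that a wide level
is a wreath product up to a small index.

\begin{lemma}\label{l:wide}
Let $j$ be a wide level, with parameters $m$ and $d$. There are a group
$L\le\Sym(m)$ and an identification of each array with $[m]\times[d]$, the
columns being $[m]\times\{k\}$, with the following properties. Call the
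$L$--orbits on $\calS^m$ \emph{shapes}, and let $\nu$ be their number.
\begin{enumerate}
\item[(i)] Each $g\in G$ maps any array onto an array by a rule
$(x,k)\mapsto(g_kx,\pi k)$, where $g_1,\dots,g_d$ normalize $L$ and lie in one
coset of $L$.
\item[(ii)] $K_j\cap G^{[3m]}$ contains a direct product $\Gamma$ of groups, one
supported on each array. Each factor has index at most $2m!$ in
$L\wr\Sym(d)$, and contains the \emph{rigid} permutation
$(x,k)\mapsto(x,\pi k)$ for every even $\pi$.
\item[(iii)] We have
\[
\Big|\rho(K_{j-1})-\frac{\ln\nu}{m}\Big|\le\frac1{20m},\qquad
\rho(\Gamma)\le\delta:=\frac1{md}\ln\bigg[2m!\binom{\nu+d-1}{d}\bigg].
\]
\item[(iv)] If $j'>j$ is wide, then each array of level $j$ lies inside a column
of level $j'$, and $\Gamma$ preserves the shapes of all columns of level $j'$.
\end{enumerate}
\end{lemma}

We shall often use that $\ln(2m!)\le m^{3/2}\le d/20$ at a wide level.

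\begin{lemma}\label{l:narrow}
Consider a sequence of transitive groups, each with levels $i\le j$ such that
$b_i$ is bounded and the levels $i+1,\dots,j$ are narrow. Then
$\liminf\rho(K_j)>0$.
\end{lemma}

\section{Theoretical Derivations}
\label{s:th}

\subsection{Main Results}

All statements hold for either signal model.

\begin{theorem}\label{t:crit}
Let $G_n\le\Sym(n)$ be transitive, for $n$ in an infinite set. There exist
$G_n$--invariant priors with a first--order transition if and only if
\[
\rho^*:=\lim_{r\to\infty}\limsup_{n\to\infty}\rho\big(G_n^{[r]}\big)>0 .
\]
\end{theorem}

\begin{theorem}\label{t:def}
Let $G\le\Sym(n)$ be transitive with $|G|\ge e^{\lambda n}$, and let $r\ge1$ and
$\beta_1>0$ be real numbers. For every $G$--invariant prior there are an integer
$m\le r$ and a curve $\tilde M\in\calM_m$ such that
\[
\sup_{\beta\ge\beta_1}|M_n(\beta)-\tilde M(\beta)|
\le C\exp\Big\{-\frac15\Big(\lambda-\frac{\ln n}{r}\Big)\Big\}.
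\]
\end{theorem}

\begin{theorem}\label{t:width}
Let $\lambda_n\ge1$. Consider priors that are invariant under some transitive
group of order at least $e^{\lambda_nn}$.
\begin{enumerate}
\item[(a)] If $\lambda_n$ is bounded, then a transition of width $O(n^{-1/2})$
is attainable along the powers of two. No transition has a width of smaller
order.
\item[(b)] If $\lambda_n\to\infty$ and $\lambda_n=o(\ln n)$, then a transition of
width $O(\sqrt{\lambda_n/\ln n})$ is attainable along the powers of two. No
transition has a width of smaller order.
\item[(c)] If $\liminf\lambda_n/\ln n>1/(k+1)$ for an integer $k\ge1$, then every
subsequential limit of $M_n$ lies in $\calM_1\cup\dots\cup\calM_k$, and so is
continuous. Conversely, every curve in $\calM_m$ is a limit, along the multiples
of $m$, for transitive groups with $\ln|G_n|\sim(n\ln n)/m$.
\end{enumerate}
\end{theorem}

In (a), the size of the drop and the implied constant depend on the bound on
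$\lambda_n$. Some divisibility condition on $n$ is needed in the existence
statements, since a transitive group of prime degree is primitive.

\subsection{Groups of Large Order}

A wide level controls the MMSE as soon as its arrays have many more columns than
there are shapes.

\begin{proposition}\label{p:one}
Suppose that $G$ has a wide level with parameters $m,d,\nu$. For every
$G$--invariant prior there is $\tilde M\in\calM_m$ with
$|M_n-\tilde M|\le C(1+d/\nu)^{-1/4}$ on $[\beta_1,\infty)$.
\end{proposition}

\begin{proof}
We may assume that $\kappa=d/\nu\ge1$. Let $a=n/(md)$ be the number of arrays, and
let $T$ be the $\Gamma$--orbit of $\bS$. By Lemma~\ref{l:wide},
$H(T)\le n\delta$.

Condition on $T$. Then $\bS$ is uniform on $T$. Let $O\supseteq T$ be the orbit of
$(L\wr\Sym(d))^a$, which specifies the multiset of shapes in each array. The
conditional entropy of $\bS$ is at least $\ln|O|-a\ln(2m!)$.

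Let $\Pi$ be the law with independent columns, in which each column draws its
shape from the empirical distribution of its array and is uniform within that
shape. This law is constant on $O$. Under an i.i.d.\ law that equals an empirical
distribution, the corresponding type class is the most probable one
\cite[Sect.~11.1]{CT}. Hence $\Pi(O)\ge\binom{\nu+d-1}{d}^{-a}$. The sum of the
conditional entropies of the columns is at most the mean of $-\ln\Pi(\bS)$, which
is $\ln|O|-\ln\Pi(O)$. Thus their conditional total correlation is at most
$n\delta$.

Let $\tilde f=\frac2n\sum_AI(\bX_A;\bY_A|T)$, summed over the columns. By (P1)
and (P2), $|f_n-\tilde f|\le2\delta$, and $\tilde M=\tilde f'$ belongs to
$\calM_m$. Moreover,
\[
\delta\le\frac{\sqrt m}{d}+\frac{\ln(e(1+\kappa))}{\kappa m}
\le\frac{C}{\sqrt{\kappa m}},
\]
because $d\ge m^2$ and $d\ge\kappa$. Apply (P3) and (P4) with
$h=\frac12\beta_1\kappa^{-1/4}m^{-1/2}$.
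\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:def}]
The idea is that a wide level with moderate $d/\nu$ lowers the orbit exponent by
about $\ell_j$, and only $\ln q$ is available in total. At a wide level, combine
Lemma~\ref{l:wide}(iii), the bound $\rho(K_j)\le\rho(\Gamma)$, \eqref{e:ell} and
$d!\binom{\nu+d-1}{d}\le(\nu+d)^d$. The result is
\[
\ell_j\le\rho(K_{j-1})-\rho(K_j)+\frac{0.1+\ln(1+d/\nu)}{m}.
\]
Sum this over the wide levels with $m\le r$, and let $\kappa$ be the largest value
of $d/\nu$ among them, or zero if there are none. The differences of $\rho$ add
up to at most $\ln q$, and $\sum1/m\le1.1$. The remaining wide levels contribute
at most $\sum_j(\ln d_j)/r=(\ln n)/r$. The narrow levels contribute at most $9$,
by \eqref{e:tail}. Therefore
\[
\lambda-\frac{\ln n}{r}\le10+\ln q+1.1\ln(1+\kappa).
\]
If $\kappa>0$, Proposition~\ref{p:one} gives the theorem. If $\kappa=0$, the left
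side is bounded above, and the theorem holds trivially with $m=1$.
\end{proof}

The negative parts of Theorem~\ref{t:width} follow. That of (a) is (P4). For (b),
take $r=2\ln n/\lambda_n$ and use (P4) to obtain
\[
M_n(\beta)-M_n(\beta+w)\le C\Big(w\sqrt{\frac{\ln n}{\lambda_n}}
+e^{-\lambda_n/10}\Big),\qquad\beta\ge\beta_1 .
\]
For (c), take $r\in[k,k+1)$ with $1/r<\liminf\lambda_n/\ln n$.

\subsection{Necessity of the Orbit Condition}
\label{s:nec}

Number the wide levels of $G_n$ as $j_1<j_2<\cdots$, with parameters
$m^{(k)},d^{(k)},\nu^{(k)}$. Put $m^{(k)}=d^{(k)}=\infty$ if there is no $k$th
wide level. Every subsequence has a further subsequence along which each entry of
\[
m^{(1)}\le d^{(1)}\le m^{(2)}\le d^{(2)}\le\cdots
\]
is eventually a finite constant or tends to infinity. There are three cases.
\begin{itemize}
\item \emph{Case A.} The first unbounded entry is some $d^{(k)}$.
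\item \emph{Case B.} The first unbounded entry is some $m^{(k)}$. Let
$K=K_{j_k-1}$, or $K=G_n$ if there is no $k$th wide level. The preceding wide
level, or level $0$ if $k=1$, has bounded block size. Hence Lemma~\ref{l:narrow}
gives
\begin{equation}\label{e:B}
\liminf_n\rho(K)>0 .
\end{equation}
\item \emph{Case C.} Every entry is bounded.
\end{itemize}

In Case C the orbit exponent may decay to zero over infinitely many levels, with
none of them having a large ratio $d/\nu$. Proposition~\ref{p:one} is then of no
use. We need the following multiscale bound, proved in Appendix~B.

\begin{proposition}\label{p:peel}
Let $\beta_0>0$, and let $j_k\le j_{k'}$ be wide levels of $G$. Put $m=m^{(k)}$
and $w=\frac12(m^{(k')})^{-3/4}$. If $4m^{-3/4}\le\beta_0$, then every
$G$--invariant prior satisfies
\[
M_n(\beta_0-w)-M_n(\beta_0+w)\le C\big[m^{-1/5}+m^{3/4}\rho(K_{j_{k'}})\big].
\]
\end{proposition}

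Now suppose that $\rho^*=0$ and that $M_n$ converges along a subsequence. We may
assume that one of the three cases holds. In Case A, $m^{(k)}$ and $\nu^{(k)}$
are bounded, so the limit is continuous by Proposition~\ref{p:one}. Case B cannot
occur: by \eqref{e:local}, $G_n^{[r]}\le K$ for every fixed $r$ and large $n$, so
\eqref{e:B} would give $\rho^*>0$. In Case C, \eqref{e:local} and $\rho^*=0$ give
$\lim_{k'}\limsup_n\rho(K_{j_{k'}})=0$. In Proposition~\ref{p:peel}, let
$n\to\infty$, then $k'\to\infty$, and then $k\to\infty$. The limit curve has no
jump at $\beta_0$, which was arbitrary. This proves the necessity part of
Theorem~\ref{t:crit}.

\section{Examples}
\label{s:ex}

\subsection{Exchangeable Sparse Signals}
\label{s:exch}

For the sparse model with $G=\Sym(n)$, the proof of Proposition~\ref{p:one}
reduces to a familiar computation. Let $T$ be the size of the support. Both
$H(T)$ and the total correlation of the $S_i$ given $T$ are at most $\ln(n+1)$.
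Let $\mu_p$ be the scalar MMSE curve when $\Pr\{S=1\}=p$. Then (P1)--(P4) give
\[
\sup_{\beta\ge\beta_1}\big|M_n(\beta)-\bE\,\mu_{T/n}(\beta)\big|
\le C\sqrt{\frac{\ln(n+1)}{n}} .
\]
This covers the priors of \cite[Sect.~5.5]{MGS}. When their a--priori
magnetization $m_a$ is unique, the limiting MMSE is $\mu_{(1-m_a)/2}(\beta)$, as
for an i.i.d.\ support. It can jump when the prior is varied so that $m_a$ jumps.
It is continuous in $\beta$, so the first--order transition in the temperature
that is described there does not occur.

\subsection{Random Codebook of Orbits}

All our transitions come from one ensemble, in which entire orbits play the role
of codewords.

\begin{proposition}\label{p:code}
For every $\rho>0$ there are $c,C>0$ and a compact interval
$B\subset(0,\infty)$ such that the following holds for all large $m$, with
$w=C/\sqrt m$. If $L\le\Sym(m)$ has at least $e^{\rho m}$ orbits on $\calS^m$,
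then some $L$--invariant prior and some $\beta_0\in B$ satisfy
\begin{equation}\label{e:corner}
2f_m(\beta_0)-f_m(\beta_0-w)-f_m(\beta_0+w)\ge cw .
\end{equation}
\end{proposition}

By concavity, \eqref{e:corner} implies
$M_m(\beta_0-w)-M_m(\beta_0+w)\ge c$. The same conclusion, with $c/2$, holds for
any signal whose function $f_n$ is uniformly within $o(m^{-1/2})$ of $f_m$.

\begin{proof}
For an orbit $t$, let $p_t$ be the output density when $\bS$ is uniform on $t$.
Let $\bar p$ be the average of $p_t$ over all orbits, with equal weights. Put
$\imath_t=\ln(p_t/\bar p)$ and $D_t(\beta)=D(p_t\|\bar p)$. Then
$0\le D_t\le m\ln q$, and $D_t$ is non--decreasing by data processing.

The function $\imath_t$ is $L$--invariant. Its law under $p_t$ is therefore
unchanged if we fix $\bS$ at a point of $t$, which makes $\bY$ Gaussian. For
$\beta$ in a compact interval, every output density $p$ satisfies
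$\|\nabla\ln p(\by)\|\le C(\|\by\|+\sqrt m)$. The Gaussian Poincar\'e inequality
gives
\begin{equation}\label{e:var}
\mathrm{Var}_{p_t}\,\imath_t(\bY)=O(m).
\end{equation}

We next select a homogeneous family of orbits. The average of $D_t$ is $I(T;\bY)$
for a uniformly chosen orbit $T$. It is at most $\rho m/4$ at a small fixed SNR
$\beta_*$, since the power is bounded. It is at least $3\rho m/4$ at a large fixed
SNR $\beta^*$. Indeed, $I(T;\bY)\ge\rho m-\sum_iH(S_i|Y_i)$, and in both models
$H(S_i|Y_i)\to0$ as $\beta\to\infty$, uniformly in the prior, by Fano's
inequality.

Cover $[\beta_*,\beta^*]$ by at most $\beta^*/w$ consecutive intervals of length
$w\le\beta_*/2$. On one of them, $[\beta_0,\beta_0+w]$, the average increment of
$D_t$ is at least $2c_1mw$, where $c_1=\rho/(4\beta^*)$. Hence a fraction at least
$c_1w/\ln q$ of the orbits have an increment of at least $c_1mw$. Sort these
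orbits by the integer parts of $D_t$ at $\beta_0$ and $\beta_0\pm w$, and let
$\calF$ be the largest class. It contains a fraction at least $m^{-4}$ of all
orbits. Write $D(\beta)$ for $D_t(\beta)$ with one fixed $t\in\calF$. From now on,
$\beta$ is one of these three points.

Let the subscript $\calF$ refer to the prior that picks a uniform orbit of
$\calF$ and then a uniform point in it. Since $p_\calF\le m^4\bar p$,
\[
I_\calF(T;\bY)=D(\beta)+O(1)-D(p_\calF\|\bar p)=D(\beta)+O(\ln m).
\]
Draw $Q=\lceil e^{D(\beta_0)}\rceil$ independent uniform orbits $t_1,\dots,t_Q$
from $\calF$. Given this codebook, let $V$ be uniform on $[Q]$ and $\bS$ uniform
on $t_V$. This prior is $L$--invariant, and
$I(V;\bY)\le\min\{\ln Q,D(\beta)+1\}$. In the other direction, take
$\bY\sim p_{t_1}$ and apply Jensen's inequality to $t_2,\dots,t_Q$. By
\eqref{e:var}, the ensemble average satisfies
\begin{align*}
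\bE\,I(V;\bY)&\ge-\bE\ln\Big[\frac1Q+\frac{p_\calF(\bY)}{p_{t_1}(\bY)}\Big]
\ge\bE\min\{\ln Q,\ \imath_{t_1}(\bY)-4\ln m\}-\ln2\\
&\ge\min\{D(\beta_0),D(\beta)\}-O(\sqrt m).
\end{align*}
Also, $\bE\,I(\bX;\bY|V)=I_\calF(\bX;\bY)-I_\calF(T;\bY)$. Adding the two terms,
\[
\bE\,I(\bX;\bY)=I_\calF(\bX;\bY)-[D(\beta)-D(\beta_0)]_++O(\sqrt m).
\]
The first term on the right is concave in $\beta$. Thus the ensemble average of
the left side of \eqref{e:corner} is at least $2c_1w-O(m^{-1/2})$, with an implied
constant that does not depend on $w$. For $w=C/\sqrt m$ with $C$ large, this is at
least $c_1w$, and some codebook does as well as the average.
\end{proof}

\subsection{The Narrowest Transitions for a Given Order}

We now prove the positive parts of Theorem~\ref{t:width}.

For (a), fix a power of two $d$ with $d!\ge e^{\lambda_nd}$ for all $n$. Divide
$[n]$ into blocks of size $d$, and let $G_n$ be generated by all permutations
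within blocks and a cyclic shift of the blocks. It is transitive, has order at
least $e^{\lambda_nn}$, and has at least $2^{n/d}/n$ orbits on $\calS^n$. Apply
Proposition~\ref{p:code} with $m=n$ and $L=G_n$.

For (b), let $m$ be the largest power of two not exceeding $\ln n/(2\lambda_n)$,
and let $d=n/m$. Let $G_n=\mathbb Z_m\times\Sym(d)$ act on an $m\times d$ array by
cyclic shifts of the rows and permutations of the columns. It is transitive, and
$\frac1n\ln|G_n|\ge\ln(d/e)/m\ge\lambda_n$ for large $n$. Draw the columns
independently from the prior of Proposition~\ref{p:code} with trivial $L$, and
then apply one uniformly random shift of the rows. This prior is
$G_n$--invariant, and $|f_n-f_m|\le2(\ln m)/n$ by (P1). It has a transition of
width $O(m^{-1/2})=O(\sqrt{\lambda_n/\ln n})$.

For (c), use the same group with $m$ fixed. Given a finite convex combination of
$m$--dimensional curves, select one of the corresponding priors at random with the
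given weights. Draw the columns independently from it, and shift the rows at
random. The selection and the shift have bounded entropy, so by (P1), (P3) and
(P4), $M_n$ converges to that combination. A diagonal argument gives all of
$\calM_m$.

\subsection{A Transition for Every Admissible Group}

It remains to prove sufficiency in Theorem~\ref{t:crit}. Let $\rho^*>0$. As
$\rho(G^{[r]})$ is non--increasing in $r$, there is a subsequence along which
$\rho(G_n^{[r]})\ge\rho^*/2$ for every fixed $r$ and all large $n$. Refine it so
that one of the cases of Subsection~\ref{s:nec} holds. At any wide level,
Lemma~\ref{l:wide} gives
\begin{equation}\label{e:suff}
\rho(G_n^{[3m]})\le\delta\le\frac{\ln\nu}{m}+\frac1{20m}.
\end{equation}
Case A is excluded, since there $m$ is fixed and $\delta\to0$.

In Case B, suppose first that there is no $k$th wide level for infinitely many
$n$. Then \eqref{e:B} lets us apply Proposition~\ref{p:code} directly with $m=n$
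and $L=G_n$. Otherwise, \eqref{e:B} and Lemma~\ref{l:wide}(iii) provide wide
levels with
\[
m\to\infty\qquad\text{and}\qquad\liminf\frac{\ln\nu}{m}>0 .
\]
In Case C, \eqref{e:suff} provides such levels too, on taking the $k$th wide level
with $k\to\infty$ slowly.

At these levels, let $P$ be the $L$--invariant prior of Proposition~\ref{p:code}.
Independently for each array, draw a uniform element $\eta$ of the normalizer of
$L$ in $\Sym(m)$. Then draw the columns of the array independently from the
permuted law $\eta P$, which is also $L$--invariant.

By Lemma~\ref{l:wide}(i), an element $g\in G_n$ turns these columns into
independent columns with the common law $g_k\eta P=g_1\eta P$, and $g_1\eta$ is
again uniform. Hence the prior is $G_n$--invariant. The elements $\eta$ have total
entropy at most $n/(20m)$, so $|f_n-f_m|\le1/(10m)$ by (P1). There is a transition
of width $O(m^{-1/2})\to0$, and Theorem~\ref{t:crit} is proved.

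\subsection{Discussion}

A primitive group other than $\Alt(n)$ and $\Sym(n)$ has order $e^{o(n)}$ by (G1),
so a sequence of such groups has $\rho^*=\ln q$. Among primitive symmetries,
therefore, only the one assumed in \cite{MGS}, and its subgroup of index two, rule
out a jump.

For supports that are separately exchangeable in the rows and in the columns of an
$m\times d$ array, with $m\le d$, a jump is possible exactly when $m$ is
unbounded. Indeed, every non--trivial symmetry moves at least $2m$ points, while
for bounded $m$ the column swaps leave polynomially many orbits. If $m$ grows
slowly, the whole group has only $e^{o(n)}$ orbits and still allows a jump. This is
why Theorem~\ref{t:crit} counts the orbits of $G_n^{[r]}$ and not those of $G_n$.

Transitivity cannot simply be dropped from Theorems~\ref{t:def} and~\ref{t:width},
because a huge group may fix half of the coordinates. Our proofs also use the
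finiteness of the label alphabet, and we make no claim about general real--valued
priors.

\section*{Appendix A -- Wide and Narrow Levels}

\begin{proof}[Proof of Lemma~\ref{l:wide}]
Fix an array, with columns $A_1,\dots,A_d$.

\emph{Localization.} Let $I$ be a set of at least $m+4$ of these columns. We claim
that every even permutation of $I$ is induced by an element of $K_j$ that fixes all
points outside the columns of $I$. Let $\Theta$ consist of the elements of $K_j$
that permute $I$ evenly and map every other column, in every array, to itself. It
maps onto $\Alt(I)$. Let $\Theta_0$ be its normal subgroup that fixes all points
outside $I$. The quotient $\Theta/\Theta_0$ embeds in a power of $\Sym(m)$, so its
composition factors have order at most $m!$. It therefore cannot map onto the
simple group $\Alt(I)$. Thus the image of $\Theta_0$ in $\Alt(I)$ is non--trivial
and normal, which proves the claim.

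\emph{Rigid permutations.} Choose two such sets that share only $A_1$. Take $g$
supported on the first with $gA_1=A_2$, and $h$ supported on the second with
$hA_1=A_3$. Direct evaluation shows that $ghg^{-1}h^{-1}$ is the product of the
$3$--cycles $(x,gx,hx)$, $x\in A_1$. For $k\ge3$, take $u_k\in K_j$ supported on
$A_3\cup\dots\cup A_d$ with $u_kA_3=A_k$. Conjugation by $u_k$ gives the product of
the cycles $(x,gx,u_khx)$. Declare $x,gx,u_3hx,\dots,u_dhx$ to be a row. We have
obtained the rigid $3$--cycles $(1\,2\,k)$, which generate all even rigid
permutations. Transport this numbering to the other arrays by elements of $G$.

\emph{The group $L$.} A \emph{pair element} is an element of $G$ that maps each of
two columns of one array to itself and fixes all other points. It fixes a point of
every block of level $j$ and preserves all columns, so it lies in $K_{j-1}$. For a
given ordered pair of columns, let $L$ be the group that the pair elements induce
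on the first column. By conjugation, $L$ depends neither on the ordered pair nor on
the array. In particular, the action on the second column also lies in $L$. Using
the last column as the second one, we can realize arbitrary elements of $L$ on the
other $d-1$ columns. The pair elements and the rigid $3$--cycles of an array thus
generate a subgroup of $L\wr\Sym(d)$ of index at most $2|L|$. This proves (ii).

\emph{Proof of (i).} Conjugation by $g$ carries pair elements to pair elements, so
each $g_k$ normalizes $L$. Let $t'$ be a rigid $3$--cycle $(k\,l\,p)$, and let $t$
be the rigid cycle $(\pi k\ \pi l\ \pi p)$ of the image array. The element
$z=t'^{-1}g^{-1}tg$ is supported on the columns $k,l,p$, preserves each of them, and
acts as $g_l^{-1}g_k$ on column $k$. Let $z'$ be its conjugate by a rigid
$3$--cycle that moves $k$ and fixes $l$ and $p$. Then $zz'^{-1}$ is a pair element
that acts as $g_l^{-1}g_k$ on column $k$. Hence $g_l^{-1}g_k\in L$.

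\emph{Proof of (iii).} Let $a=n/(md)$, and let $L^{n/m}$ act column by column. The
group $K_{j-1}\cap L^{n/m}$ has index at most $(m!)^a$ in $K_{j-1}$, by (i). It has
index at most $(m!)^a$ in $L^{n/m}$, because it contains the pair elements. Since
$\rho(L^{n/m})=(\ln\nu)/m$, the first claim follows from \eqref{e:index}. So does the
second, since $L\wr\Sym(d)$ has $\binom{\nu+d-1}{d}$ orbits.

\emph{Proof of (iv).} An array of level $j$ consists of at most $m_j$ blocks of level
$j$, so it meets at most $m_j$ columns of level $j'$. Suppose that it meets two of
them, $A$ and $A'$. A rigid $3$--cycle of level $j'$ that fixes $A'$ fixes a point of
this array, and so preserves it. Such cycles send $A$ to at least $d_{j'}-2>m_j$
different columns, a contradiction. Each factor of $\Gamma$ is therefore supported
in one column of level $j'$. It consists of pair elements of that level, which
preserve shapes.
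\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:narrow}]
Label vectors that are constant on the blocks of level $l$ are fixed by $K_l$.
Together with \eqref{e:index}, this gives, for $l\le j$,
\[
\rho(K_l)\ge\frac{\ln2}{b_l},\qquad
\rho(K_j)\ge\rho(K_l)-\sum_{l<l'\le j}\ell_{l'} .
\]
Suppose that $\rho(K_j)\to0$ along a subsequence. Then $b_j\to\infty$. We may assume
that $i$ is constant and that, for each fixed $l$, $b_{\min(l,j)}$ is eventually
constant or tends to infinity.

Suppose first that there is a last bounded one, with index $l\ge i$. Then $l<j$
eventually, and $d=d_{l+1}\to\infty$. If level $l+1$ is alternating, then
$\ell_{l+1}\le\sqrt{20/d}\,\ln d$, because it is narrow. Otherwise
$\ell_{l+1}\le\ln(50d^{\sqrt d})/d$ by (G1). The higher levels contribute $o(1)$ by
\eqref{e:tail}. So $\liminf\rho(K_j)\ge(\ln2)/b_l$, a contradiction.

Suppose now that all of them are bounded. Fix $u$ with $b_u\ge5$, and let
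$l>\max(u,i)$. In a block of level $l$, count the occurrences of one label in each
sub--block of level $u$. The multiset of these counts is $K_l$--invariant and takes
$\binom{b_u+b_l/b_u}{b_u}\ge(b_l/b_u^2)^{b_u}$ values. By \eqref{e:tail},
\[
\rho(K_j)\ge\frac{b_u\ln(b_l/b_u^2)-9-4\ln b_l}{b_l}.
\]
For a large fixed $l$ this is a positive constant, again a contradiction.
\end{proof}

\section*{Appendix B -- Proof of Proposition~\ref{p:peel}}

We descend through the wide levels and remove, at each one, the columns whose shapes
repeat often. These are cheap to describe and nearly independent. What survives all
the levels has nearly maximal entropy, and so is nearly independent too. The descent
must start at the top, so that the entropy spent at each level is compared only with
SNR windows suited to that level.

\emph{The decomposition.} Let $R_{k'+1}=[n]$, and let $Z_{k'+1}$ be constant. For
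$i=k',k'-1,\dots,k$, let $m,d,\nu,L,\Gamma$ refer to the level $j_i$. By
Lemma~\ref{l:wide}(iv), $R_{i+1}$ is a union of arrays of this level. In each of
them, call a column \emph{frequent} if its shape occurs at least $m$ times in the
array, and \emph{rare} otherwise. Let $F_i$ and $R_i$ be the unions of the frequent
and of the rare columns. Let $Z_i$ consist of $Z_{i+1}$ and, for each of these
arrays, the set of frequent columns and the multiset of their shapes.

An array has at most $2^d$ possible sets, $2^d$ lists of multiplicities, and
$\nu^{d/m}\le q^d$ lists of frequent shapes of a given length. Hence
\begin{equation}\label{e:cost}
H(Z_i|Z_{i+1})\le\frac nm\ln(4q).
\end{equation}
By Lemma~\ref{l:wide}(iv), $Z_{i+1}$ is $\Gamma$--invariant. Given $Z_i$, the law of
$\bS$ is therefore invariant under the elements of $\Gamma$ that preserve $F_i$. Note
also that $\Gamma$ meets any subgroup of $(L\wr\Sym(d))^{n/(md)}$ in a subgroup of
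index at most $e^{n/m}$.

\emph{The frequent columns.} Fix $Z_i$. Let $W$ be the product, over the arrays, of
the wreath products of $L$ with the symmetric groups of the frequent columns. Then
$\bS_{F_i}$ lies in a known $W$--orbit $O$. By invariance under $\Gamma\cap W$, its
entropy given $\bS_{R_i}$ is at least $\ln|O|-n/m$.

Define the product law $\Pi$ as in Proposition~\ref{p:one}, using only the frequent
columns. A type class of length $x$ has probability at least $x!/x^x\ge e^{-x}$ under
its own empirical law, so $\Pi(O)\ge e^{-n/m}$. The entropies of the frequent columns
thus add up to at most $\ln|O|+n/m$. Consequently, the partition of $R_{i+1}$ into
$R_i$ and the individual frequent columns has total correlation at most $2n/m$.

Put $\phi_i=\frac2nI(\bX_{R_i};\bY_{R_i}|Z_i)$, so that $\phi_{k'+1}=f_n$. Let $g_i$
be $2/n$ times the sum of the conditional mutual informations of the frequent
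columns, averaged over $Z_i$. By \eqref{e:cost}, (P1) and (P2),
\begin{equation}\label{e:step}
|\phi_{i+1}-\phi_i-g_i|\le C/m^{(i)} .
\end{equation}

\emph{The rare columns.} Let $\tau_i$ be the vector of shapes of the columns in
$R_i$. Put
\[
h_i=\frac1nH(\tau_i|Z_i),\qquad\theta_i=\frac1n\bE|R_i|,\qquad
\epsilon_i=\frac{\ln(2m^{(i)})}{m^{(i)}},\qquad h_{k'+1}=0 .
\]
Let $U$ list the multisets of shapes of the arrays of level $j_i$ in $R_{i+1}$. Given
$Z_{i+1}$ and $U$, there are at most $e^{n/m}$ possible $\Gamma$--orbits of
$\bS_{R_{i+1}}$, and each determines $\tau_{i+1}$. With \eqref{e:cost}, this gives
$H(U|Z_i)\ge nh_{i+1}-Cn/m$. For $i=k'$ this inequality is trivial.

Given $Z_i$, the list $U$ is a function of $\tau_i$. Given also $U$, the law of
$\tau_i$ is invariant under even permutations of the rare columns of each array. In an
array with $x$ rare columns, these produce at least $x!/(2m^x)$ different
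arrangements, and $\ln x!\ge x\ln d-d$. Hence
$H(\tau_i|U,Z_i)\ge n\theta_i(\ln d)/m-Cn\epsilon_i$. By the chain rule and
\eqref{e:ell},
\[
h_i\ge h_{i+1}+\theta_i\ell_{j_i}-C\epsilon_i .
\]
The sets $R_i$ are nested and the $m^{(i)}$ grow at least geometrically, so
\[
h_k\ge\theta_k\sum_{i=k}^{k'}\ell_{j_i}-C\epsilon_k .
\]
On the other hand, Lemma~\ref{l:wide}(iii), \eqref{e:index} and \eqref{e:tail} give
\[
\frac{\ln\nu^{(k)}}{m^{(k)}}\le\rho(K_{j_{k'}})+\sum_{i=k}^{k'}\ell_{j_i}+C\epsilon_k .
\]
Therefore
\begin{equation}\label{e:deficit}
\theta_k\frac{\ln\nu^{(k)}}{m^{(k)}}-h_k\le\rho(K_{j_{k'}})+C\epsilon_k .
\end{equation}

Let $\Sigma$ be the expected sum, over the columns of $R_k$, of the logarithm of the
cardinality of their shapes. Given $Z_k$, the entropies of these columns add up, on
average, to at most $n\theta_k(\ln\nu^{(k)})/m^{(k)}+\Sigma$. Invariance under the
elements of $\Gamma$ that act within these columns gives
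$H(\bS_{R_k}|Z_k)\ge nh_k+\Sigma-n/m^{(k)}$. Define $g$ like $g_k$, but with the
columns of $R_k$. Then \eqref{e:deficit} and (P2) yield
\begin{equation}\label{e:last}
|\phi_k-g|\le2\rho(K_{j_{k'}})+C\epsilon_k .
\end{equation}

\emph{From information to MMSE.} Write
$\Omega(\phi,w)=\phi'(\beta_0-w)-\phi'(\beta_0+w)$. Let $w_i=(m^{(i)})^{-3/4}$ for
$k\le i\le k'$, and $w_{k'+1}=w_{k'}/2$. Then $w_{i+1}\le w_i/2$. Apply (P3) to
\eqref{e:step} with $h=w_i/2$, and (P4) to $g_i$:
\[
\Omega(\phi_{i+1},w_{i+1})
\le\Omega(\phi_i,w_i)+Cw_i\sqrt{m^{(i)}}+\frac{C}{m^{(i)}w_i}
\le\Omega(\phi_i,w_i)+C(m^{(i)})^{-1/4}.
\]
In the same way, \eqref{e:last} with $h=w_k$ gives
\[
\Omega(\phi_k,w_k)\le C(m^{(k)})^{-1/4}
+C(m^{(k)})^{3/4}\big[\rho(K_{j_{k'}})+\epsilon_k\big].
\]
Adding these inequalities, and using $m^{-1/4}\ln(2m)\le Cm^{-1/5}$, proves the
proposition. \qed

\end{document}
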